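# Global Stability and Finite Escape of Adaptive Controllers with Non-Coercive Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider model reference adaptive control of semilinear systems on a Hilbert space, with full state measurement, one bounded input and matched parametric uncertainty. The standard adaptive law uses a solution of the Lyapunov inequality for an exponentially stable reference model. We prove that some solution gives global stability for all actuators, and all nonlinearities that are Lipschitz on bounded sets, if and only if a coercive solution exists. If the solution may depend on the actuator, the exact condition is strictly weaker: the Cayley transform of the generator must be polynomially bounded. When this condition fails, a generic actuator admits a smooth nonlinearity for which some trajectories escape in finite time, whatever the Lyapunov operator and the adaptation gain. Nonlinearities of at most cubic growth never cause escape, and the exponent three is optimal.

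## 1 Introduction

In finite dimensions, model reference adaptive control (MRAC) of a plant with matched uncertainty is globally stable for every locally Lipschitz nonlinearity. The proof uses the positive definite solution of a Lyapunov equation. On a Hilbert space this equation can still be solved [2], but its solution is often non-coercive [3]. For some exponentially stable semigroups, including analytic ones, no coercive solution exists [4, 5].

Adaptive designs have dealt with this through assumptions or modifications that restore coercivity [6, 7], or through positive realness [8]. Paranjape, Natarajan and Ghosh [1] asked what is lost without such devices. For a dyadic architecture, they obtained weaker error bounds and found that stability under a small-gain condition is unaffected. They also pointed to MRAC as a setting in which the loss would be significant.

The general theory of non-coercive Lyapunov functions [9, 10] does not settle the matter, since it assumes that solutions exist for all time. In this paper, we determine when that assumption holds for the adaptive loop.

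### 1.1 Contribution

We study the standard MRAC law for a plant with one bounded actuator $b$, matched uncertainty and an exponentially stable reference generator $A$. Call a Lyapunov operator *safe for $b$* if the loop is globally stable for every adaptation gain $\gamma$ and every nonlinearity that is Lipschitz on bounded sets.

1. Safety is equivalent to an inequality for the linear system alone. If it holds, the finite dimensional transient bound survives, with a constant independent of the nonlinearity. If it fails, one smooth nonlinearity produces finite escape for every $\gamma$ (Theorems 2 and 3).
2. One Lyapunov operator is safe for all actuators if and only if a coercive Lyapunov operator exists. Each actuator has its own safe Lyapunov operator if and only if the Cayley transform of $A$ is polynomially bounded. This is our main result (Theorem 4). The two conditions differ (Proposition 1).
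3. For analytic semigroups they coincide. The mere existence of a coercive Lyapunov operator then makes every Lyapunov operator safe, even a compact one (Theorem 5).
4. Cubic growth is always harmless. For a beam with fractional damping of order $\sigma\in(0,1)$ and the usual Lyapunov operator, the critical exponent over all actuators is $\max\{3,1/(1-\sigma)\}$ (Theorems 6 and 7).

The closest earlier result we know is that of Jacob, Schwenninger and Zwart [11]. They characterize the analytic semigroups that are similar to contraction semigroups through admissibility for bounded scalar inputs, and we use their estimate in Theorem 5. Theorem 4 does not assume analyticity.

Our negative results concern the standard adaptive law and do not exclude other controllers. The destabilizing nonlinearities are nonlocal and constructed for the purpose. The initial states that escape depend on $\gamma$, so there is no conflict with the small-gain theorem of [1].

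Sec. 2 contains the preliminaries, and Secs. 3 and 4 describe the plant and the controller. Sec. 5 treats a fixed actuator. Sec. 6 proves the remaining results.

## 2 Preliminaries

### 2.1 Spaces, operators and norms

Let $Z$ be a real Hilbert space, complexified when necessary. Let $A$ generate a $C_0$ semigroup with $\|T(t)\|\le Me^{-\beta t}$, $\beta>0$. The letters $C$ and $c$ denote positive constants that may change from line to line.

**Definition 1.** A bounded self-adjoint $P\ge0$ is a *Lyapunov operator* if
$$2\langle Az,Pz\rangle\le-\|z\|^2,\qquad z\in D(A).$$
It is a *weak Lyapunov operator* if the left side is merely nonpositive, and it is *coercive* if $P\ge cI$. We write $|z|_P=\langle Pz,z\rangle^{1/2}$.

Any coercive right-hand side in the Lyapunov inequality reduces to this one by scaling $P$. The usual choice is $P_0=\int_0^\infty T(t)^*T(t)\,dt$. Adding $P_0$ to a weak Lyapunov operator gives a Lyapunov operator. Hence a coercive Lyapunov operator exists exactly when $T$ is similar to a contraction semigroup. We denote by $\mathcal W$ the set of weak Lyapunov operators of norm at most one.

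For $b\in Z$ and a real locally integrable $v$, put
$$x_v(t)=\int_0^tT(t-s)b\,v(s)\,ds,\qquad S_v(t)=2\int_0^tv\,\langle Pb,x_v\rangle\,ds.$$
If $P$ is a Lyapunov operator and $e=T(\cdot)z+x_v$, differentiation and a density argument give
$$|e(t)|_P^2+\int_0^t\|e\|^2ds\le|z|_P^2+2\int_0^tv\,\langle Pb,e\rangle\,ds.\tag{1}$$
Equality holds for $P_0$. For a weak Lyapunov operator, (1) holds without the integral on the left.

In either case $S_v\ge0$, so $t\mapsto\langle Pb,T(|t|)b\rangle$ is positive definite. By Bochner's theorem, it is the Fourier transform of an even measure $\mu_{b,P}$ of mass $|b|_P^2$. This measure is additive and positively homogeneous in $P$.

For $k\in L^1(0,\infty)$, let $\hat k$ be its Laplace transform and let $T_k=\int_0^\infty k(t)T(t)\,dt$. For an interval $I$, let $k_I=k1_I$. For real $v$ and $k$,
$$S_v(t)=\int|\widehat{v_{[0,t]}}(i\xi)|^2d\mu_{b,P},\qquad |T_kb|_P^2\le\int|\hat k(i\xi)|^2d\mu_{b,P}.\tag{2}$$
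The inequality follows from (1) by reversing time.

**Definition 2.** With suprema over all intervals $I$ and all real $\xi$, define
$$N_{b,P}(k)=\sup_I\Big(\int|\widehat{k_I}(i\xi)|^2d\mu_{b,P}\Big)^{1/2},\qquad U(k)=\sup_{I,\xi}|\widehat{k_I}(i\xi)|.$$
For a nonempty bounded family $\mathcal P$ of Lyapunov operators, $N_{b,\mathcal P}$ and $|\cdot|_{\mathcal P}$ denote the corresponding suprema over $P\in\mathcal P$.

**Lemma 1.** Let $P$ be a Lyapunov operator and $N=N_{b,P}$.

(i) $N(k)$ is a seminorm in $k$ and in $b$. It is invariant under translation and reflection of $k$, and
$$N(k_I)\le N(k)\le|b|_PU(k)\le|b|_P\|k\|_{L^1}.$$

(ii) $\sup_tS_v(t)\le N(v)^2\le4\sup_tS_v(t)$.

(iii) If $b\ne0$, then $|\int_Iv|\le C\,N(v)$ for all intervals of length at most one.

(iv) $\|\int_\eta^\infty k(t)T(t)b\,dt\|\le M\eta^{-1/2}N(k)$ for $\eta>0$.

*Proof:* Parts (i) and (ii) follow from (2), since $S_v(t)$ is a nonnegative quadratic form in $b$.

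For (iii), translate $I$ into $[0,1]$, let $x=x_{v_I}$, and choose $\varphi\in D(A^*)$ with $\langle b,\varphi\rangle=1$. For $1\le t\le2$,
$$\int_Iv=\langle x(t),\varphi\rangle-\int_0^t\langle x,A^*\varphi\rangle\,ds.$$
Average over $t$ and use $\int_0^2\|x\|^2\le N(v)^2$.

For (iv), observe that $\eta\|T(\eta)z\|^2\le M^2\int_0^\eta\|T(s)z\|^2ds\le M^2|z|_P^2$. Apply this to $z=\int_0^\infty k(t+\eta)T(t)b\,dt$ and use (2). ∎

**Definition 3.** The family $\mathcal P$, or a single operator $P$, is *coercive along $b$* if there is a constant $\kappa$ such that
$$\|T_kb\|\le\kappa\,N_{b,\mathcal P}(k)\quad\text{for all real }k\in L^1(0,\infty).\tag{3}$$

By (2), a coercive Lyapunov operator is coercive along every $b$.

### 2.2 Functional calculus

Put $L=-A$, and let $V=(I+A)(I-A)^{-1}$ be the Cayley transform of $A$. An operator $Y$ is *polynomially bounded* if $\|q(Y)\|\le K\max_{|\zeta|\le1}|q(\zeta)|$ for some $K$ and all polynomials $q$. We use the following known results on Hilbert space operators.

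**Theorem 1.**

(a) (Paulsen [12].) If this inequality holds with one $K$ for matrix polynomials of all sizes, then $Y$ is similar to a contraction.

(b) (Pisier [13].) Some polynomially bounded operator is not similar to a contraction.

(c) (Bourgain [14], with Pietsch's theorem.) For every bounded linear map $J$ from the disc algebra to a Hilbert space, there is a probability measure $\mathfrak m$ on the circle with $\|Jh\|\le C\|J\|\,\|h\|_{L^2(\mathfrak m)}$. The constant $C$ is absolute.

(d) (McIntosh [15]; see [16, Theorem 7.3.1].) If $L$ has bounded imaginary powers, it has a bounded $H^\infty$ calculus on $\Sigma=\{|\arg\lambda|<3\pi/4\}$.

(e) (Le Merdy [17]; Jacob, Schwenninger and Zwart [11].) If $T$ is analytic, then $L$ has bounded imaginary powers if and only if $T$ is similar to a contraction semigroup. In that case $\int_0^\infty|\langle AT(t)b,z\rangle|\,dt\le C\|b\|\|z\|$.

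## 3 Problem Formulation

We consider the plant
$$\dot w=Aw+b\big(u+\alpha^\top f(w)\big),\tag{4}$$
where $w(t)\in Z$ is measured, $u(t)\in\mathbb R$ and $b\in Z$. A stabilizing linear feedback is taken to be already included in $A$, which therefore plays the role of $\mathcal A_m$ in [1].

**Assumption 1.** The constant vector $\alpha\in\mathbb R^l$ is unknown. The function $f:Z\to\mathbb R^l$ is known and Lipschitz on bounded sets.

The objective is to follow the reference model
$$\dot w_m=Aw_m+br,\qquad r\in L^\infty(0,\infty).$$
We call $f$ *smooth* if it is $C^\infty$ and each derivative is bounded on bounded sets.

## 4 Control Design

### 4.1 Control signal

Let $e=w-w_m$. Given a Lyapunov operator $P$ and a gain $\gamma>0$, the standard controller is
$$u=r-\hat\alpha^\top f(w),\qquad\dot{\hat\alpha}=\gamma\,\langle Pb,e\rangle f(w).\tag{5}$$
With $\theta=\alpha-\hat\alpha$, $v=\theta^\top f(w)$ and $y=\langle Pb,e\rangle$, the closed loop becomes
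$$\dot e=Ae+bv,\qquad\dot\theta=-\gamma yf(w).\tag{6}$$

**Definition 4.** The loop is *globally stable* if, for all initial conditions and all $r\in L^\infty$, the solution exists for all time, is bounded, and satisfies $e(t)\to0$. The operator $P$ is *safe for $b$* if this holds for every $\gamma>0$ and every $f$ in Assumption 1.

**Definition 5.** A scalar nonlinearity $f$ *defeats* $P$ if, for every $\gamma>0$, $r\in L^\infty$ and $\theta(0)\ne0$, there is a nonempty open set of initial states $w(0)=w_m(0)$ from which $\|w(t)\|\to\infty$ in finite time.

### 4.2 Well-posedness

The function $w_m$ is bounded and continuous. By [18, Theorem 6.1.4], (6) has a unique maximal mild solution, whose norm tends to infinity if its lifetime is finite.

**Lemma 2.** Let $\Delta=\gamma^{-1/2}|\theta(0)|+2|e(0)|_P$. As long as the solution exists,
$$\gamma^{-1}|\theta(t)|^2+|e(t)|_P^2+\int_0^t\|e\|^2ds\le\Delta^2,\qquad N_{b,P}(v_{[0,t]})\le2\Delta.$$
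If $e$ is bounded on its interval of existence, then the solution is global and $e(t)\to0$.

*Proof:* From (6),
$$|\theta(t)|^2=|\theta(0)|^2-2\gamma\int_0^tvy\,ds.\tag{7}$$
Together with (1), this gives the first bound.

Write $2\int_0^tvy=S_v(t)+2J$, where $J=\int_0^tv(s)\langle Pb,T(s)e(0)\rangle ds$. Applying (1) with $z=\lambda e(0)$ for all real $\lambda$ shows that $|J|\le|e(0)|_PS_v(t)^{1/2}$. Then (7) gives $S_v(t)^{1/2}\le\Delta$, and Lemma 1(ii) gives the second bound.

If $e$ is bounded, the solution is global and $v$ is bounded. Hence $\|e(t)\|\le M\|e(s)\|+Ch$ for $t-h\le s\le t$. Averaging over $s$ and using $e\in L^2$ gives $\limsup_{t\to\infty}\|e(t)\|\le Ch$ for every $h>0$. ∎

**Remark 1.** With parameter projection as in [1], (7) becomes an inequality, which suffices for all our positive results. The escaping solutions constructed below keep $\hat\alpha$ arbitrarily close to $\hat\alpha(0)$. They persist whenever the projection is inactive near $\hat\alpha(0)$.

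## 5 Model-Following Error Regulation

In this section, we show that $P$ is safe for $b$ if and only if it is coercive along $b$.

### 5.1 Case 1: $P$ is coercive along $b$

**Theorem 2.** If $P$ satisfies (3), then it is safe for $b$, and
$$\sup_t\|e(t)\|\le M\|e(0)\|+2\kappa\Delta.$$
In particular, $e(0)=0$ gives $\sup_t\|e(t)\|\le2\kappa|\theta(0)|/\sqrt\gamma$ for every $f$ and $r$.

*Proof:* We have $e(t)=T(t)e(0)+x_v(t)$. By (3) and time reversal, $\|x_v(t)\|\le\kappa N_{b,P}(v_{[0,t]})$. Now apply Lemma 2. ∎

**Lemma 3.** Suppose that, for all $z$, the function $\langle T(\cdot)b,z\rangle$ has total variation at most $C\|z\|$ on $[0,1]$. Then every Lyapunov operator is coercive along $b$. This applies to every $b\in D(A)$.

*Proof:* Assume $b\neq0$. Integration by parts and Lemma 1(iii) give
$$\Big|\int_0^1k(t)\langle T(t)b,z\rangle\,dt\Big|\le C\|z\|\sup_{t\le1}\Big|\int_0^tk\Big|\le C\|z\|\,N_{b,P}(k).$$
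Lemma 1(iv) controls the integral over $[1,\infty)$. ∎

### 5.2 Case 2: $P$ is not coercive along $b$

When $e(0)=0$, (7) shows that $|\theta|$ changes only through $S_v$. We look for an input which drives the state to infinity while contributing almost nothing to $S_v$.

**Definition 6.** An *escape input* for $(b,P)$ is a function $a\in C^\infty[0,t_*)$, with $t_*<\infty$ and $a=0$ near zero, such that
$$\|x_a(t)\|\to\infty\quad\text{and}\quad\sup_{t<t'<t_*}N_{b,P}(a_{[t,t']})\to0\qquad\text{as }t\uparrow t_*.$$

The next lemma reproduces such an input with a time-invariant nonlinearity that does not depend on $P$, $\gamma$ or $\theta(0)$.

**Lemma 4.** Let $a$ be an escape input for $b$ and some Lyapunov operator, and let $\nu>0$. There is a smooth $f:Z\to\mathbb R$ which defeats every $P$ for which $a$ is an escape input. If $|a|\le C(1+\|x_a\|)^p$ with $p\ge1$, then $|f(w)|\le C(1+\|w\|)^{p+\nu}$.

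*Proof:* The curve $x=x_a$ is $C^\infty$, since $a$ is $C^\infty$ and vanishes near zero. By (1) and Lemma 1, $|x|_P$ is bounded, $x\in L^2(0,t_*;Z)$, and the improper integral $\int^{t_*}a$ converges.

*Step 1: a clock in the state space.* There is $\psi\in D(A^{*2})$ with $\langle b,\psi\rangle=0$ and $\langle b,A^*\psi\rangle=1$. Otherwise $\langle b,A^*\cdot\rangle$ would be a multiple of $\langle b,\cdot\rangle$ on the core $D(A^{*2})$, so $b$ would be an eigenvector of $A$. Then $x$ would stay on the line $\mathbb Rb$, where boundedness of $|x|_P$ excludes escape.

Put $\ell_j(w)=\langle w,A^{*j}\psi\rangle$ for $j=0,1,2$. Every mild solution of $\dot w=Aw+bg$ satisfies
$$\tfrac d{dt}\ell_0(w)=\ell_1(w),\qquad\tfrac d{dt}\ell_1(w)=g+\ell_2(w).\tag{8}$$
In particular, $\ell_0(x)$ and $\ell_1(x)$ are bounded. Define
$$\rho(\tau)=1-\int_\tau^{t_*}a,\qquad q(\tau)=-\int_\tau^{t_*}\rho,$$
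and fix $t_0\in(0,t_*)$ with $\rho\ge1/2$ on $[t_0,t_*)$. On the slab $q(t_0)<\ell_0(w)<0$, set
$$\tau=q^{-1}(\ell_0(w)),\qquad\varepsilon=\ell_1(w)-\rho(\tau).$$
The functionals $\ell_0$ and $\ell_1$ are linearly independent. So there is $R_0$ such that every $\tau\in(t_0,t_*)$ is attained at some $w$ with $\varepsilon=0$ and $\|w-x(\tau)\|<R_0$. Let $R=M(R_0+1)+1$.

*Step 2: the nonlinearity.* Let
$$H=(1+a^2+\|x\|^2)^{1/2}(1+\|x\|^2)^{\nu/2}.$$
Choose a positive decreasing $C^\infty$ function $\delta$ on $[t_0,t_*)$ such that, with $m=a\delta/H$,

- $\delta\le1/4$, $|\delta'|\le1$, $|a|\delta\le1$ and $|m'|\le1$;
- $|\tau'-\tau|\le\delta(\tau)$ implies $\tau'\in(0,t_*)$, $|a(\tau')-a(\tau)|\le1$ and $\|x(\tau')-x(\tau)\|\le1$.

These conditions hold once $\delta+|\delta'|$ lies below a suitable positive continuous function. We can therefore take $\delta(\tau)=\int_\tau^{t_*}d(s)\,ds$ with $d>0$ smooth and sufficiently small.

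Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $(-2,2)$. Let $\chi_0$ be a smooth step, equal to zero near $t_0$ and to one near $t_*$. On the slab, put
$$f_0(w)=-H(\tau)\,\frac{\varepsilon}{\delta(\tau)}\,\chi\Big(\frac\varepsilon{\delta(\tau)}\Big)\,\chi\Big(\frac{\|w-x(\tau)\|^2}{R^2}\Big)\,\chi_0(\tau),$$
and put $f_0=0$ elsewhere. Finally, let $f(w)=f_0(w)+f_0(-w)$. The second term vanishes on the slab.

Where $f_0\ne0$, we have $\|x(\tau)\|\le\|w\|+2R$. On bounded sets this confines $\tau$ to a compact subinterval of $(t_0,t_*)$, so $f$ is smooth. The growth bound follows from $|f_0|\le2H(\tau)$.

*Step 3: reproduction of the input.* Fix $P$, $\gamma$, $r$ and $\theta_0=\theta(0)\neq0$. Since $f$ is even, changing the signs of $w,w_m,r,\theta$ preserves the equations. We may thus assume $\theta_0>0$.

Let $\tau_0$ be close to $t_*$. Take $w(0)=w_m(0)$ in the nonempty open set
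$$\tau>\tau_0,\qquad|\varepsilon|<\delta(\tau),\qquad\|w-x(\tau)\|<R_0.$$
Let $[0,t_1)$ be the maximal interval on which the solution exists, lies in the slab, and satisfies
$$\tau>\tau_0,\quad|\varepsilon|<\delta(\tau),\quad\|w-x(\tau)\|<R,\quad|\theta-\theta_0|<\theta_0/2.\tag{9}$$
Below, $o(1)$ refers to $\tau_0\uparrow t_*$ and is uniform over the initial set and over $[0,t_1)$. The functions $a,\rho,H,\delta,m$ are evaluated at $\tau$ unless stated otherwise.

On this interval $v=-\theta H\varepsilon/\delta$, and (8) gives
$$\dot\tau=1+\varepsilon/\rho,\qquad\dot\varepsilon=v+r+\ell_2(w)-a\dot\tau.\tag{10}$$
Thus $|\dot\tau-1|\le2\delta\le1/2$ and $t_1\le2(t_*-\tau_0)$. Since $x\in L^2$, it follows that $\int_0^{t_1}(1+\|w\|)\,dt=o(1)$.

Put $\zeta=\varepsilon+m/\theta$. Then $v-a=-\theta H\zeta/\delta$, and
$$\dot\zeta=(v-a)+r+\ell_2(w)+a(1-\dot\tau)+\frac{m'\dot\tau}\theta-\frac{m\dot\theta}{\theta^2}.$$
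Here $|a(1-\dot\tau)|\le2$ and $|m\dot\theta|\le\gamma|y||a|\delta\le\gamma|y|$. Also, $|y|\le|b|_P\theta_0/\sqrt\gamma$ by Lemma 2. Consequently,
$$\tfrac d{dt}|\zeta|\le-|v-a|+C(1+\|w\|)\quad\text{a.e.}$$
Since $|\zeta(0)|\le(1+1/\theta_0)\delta(\tau_0)=o(1)$, we obtain $\int_0^{t_1}|v-a(\tau)|\,dt=o(1)$.

*Step 4: escape.* Fix $t<t_1$ and let $\bar\tau(s)=\tau(t)-t+s$ for $0\le s\le t$. As $\delta$ decreases,
$$|\bar\tau(s)-\tau(s)|\le2t_1\delta(\tau(s))\le\delta(\tau(s)).$$
The choice of $\delta$ and Step 3 give $\|v-a\circ\bar\tau\|_{L^1(0,t)}=o(1)$ and $\|w(0)-x(\bar\tau(0))\|\le R_0+1$. The curve $x\circ\bar\tau$ solves the linear equation with input $a\circ\bar\tau$. Therefore
$$\|w(t)-x(\tau(t))\|\le M(R_0+1)+o(1)=R-1+o(1).$$
Lemma 1 and Definition 6 also give
$$S_v(t)^{1/2}\le N_{b,P}(a_{[\bar\tau(0),\tau(t)]})+o(1)=o(1).$$
By (7), $\theta(t)=\theta_0+o(1)$.

Finally, when $\delta/2\le|\varepsilon|<\delta$, (10) yields
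$$\tfrac d{dt}\big(|\varepsilon|-\delta(\tau)\big)\le-\theta_0H/4+C(1+|a|+\|x(\tau)\|).$$
The right side is negative for $\tau_0$ close to $t_*$, because $H/(1+|a|+\|x\|)\to\infty$.

Suppose that the solution existed at $t_1$. Then $x(\tau)$ would stay bounded, so $\tau$ would stay away from $t_*$. By the estimates above, all inequalities in (9) would remain strict at $t_1$, contradicting maximality. Hence the lifetime is $t_1<\infty$. Since $\theta$ and $w_m$ are bounded, $\|w(t)\|\to\infty$. ∎

**Theorem 3.** Suppose that a bounded family $\mathcal P$ of Lyapunov operators is not coercive along $b$. Then one smooth $f$ defeats every $P\in\mathcal P$. If $\mathcal P=P_0+\mathcal W$, then one smooth $f$ defeats every Lyapunov operator.

*Proof:* Write $N=N_{b,\mathcal P}$ and fix $P\in\mathcal P$. By Lemma 1(iv), (3) fails already on $L^1(0,\eta)$, for every $\eta>0$. By density, reflection and scaling, there is a pulse $v\in C_c^\infty(0,\eta)$ with
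$$N(v)\le\eta,\qquad\|x_v(\eta)\|\ge1/\eta.$$
We form $a$ by concatenating such pulses, with lengths $\eta_1,\eta_2,\dots$ chosen inductively. Let $t_n=\eta_1+\dots+\eta_n$ and $x=x_a$.

Choose $\eta_n$ so small that $\|x(t_n)\|>n+1$. By (1), $P$ is injective and so has dense range. There is thus a unit vector $z_n\in\operatorname{ran}P$ with $\langle x(t_n),z_n\rangle>n+1$. It satisfies $|\langle\cdot,z_n\rangle|\le C_n|\cdot|_P$ for some $C_n$. Pick $0<d_n<1/n$ such that
$$\langle T(s)x(t_n),z_n\rangle-C_nd_n>n,\qquad0\le s\le d_n,$$
and require $\eta_j\le2^{-j}d_n$ for all $j>n$.

Let $t_*=\lim t_n$. For $t_n\le t<t_*$, we have $t-t_n\le d_n$ and $N(a_{[t_n,t]})\le d_n$. By (2), $|x(t)-T(t-t_n)x(t_n)|_P\le d_n$, and hence $\langle x(t),z_n\rangle>n$. So $a$ is an escape input for every member of $\mathcal P$, and Lemma 4 applies.

For the last assertion, any Lyapunov operator $P$ has $P/\|P\|\in\mathcal W$. Hence $N_{b,P}\le\|P\|^{1/2}N_{b,P_0+\mathcal W}$, and $a$ is an escape input for $P$. ∎

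## 6 Performance and Stability

### 6.1 Coercivity along actuators and the functional calculus

We now let the actuator vary. The first step turns (3) into a two-norm inequality of Doeblin–Fortet type for the imaginary powers of $L$.

**Lemma 5.** Suppose that a bounded family $\mathcal P$ of Lyapunov operators is coercive along every $b$ in a non-meagre subset of $Z$. Then $L$ has bounded imaginary powers, and there are $n\ge1$ and $C$ such that
$$e^{-\pi n/2}\|L^{\pm in}z\|\le\tfrac12\|z\|+C|z|_{\mathcal P}\quad\text{for all }z.\tag{11}$$

*Proof:* For each integer $\kappa$, the set of $b$ satisfying (3) is closed. One of these sets therefore contains a closed ball, with center $b_0$ and radius $\varrho>0$. Apply (3) to $b_0$ and to $b_0+\varrho z/\|z\|$. Lemma 1(i) gives
$$\|T_kz\|\le C_0\big(U(k)|z|_{\mathcal P}+N_{b_0,\mathcal P}(k)\|z\|\big).\tag{12}$$
After enlarging $C_0$, this also holds for complex $k$ and $z$.

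For $0<\operatorname{Re}\zeta\le1/4$, we use the formula
$$\Gamma(\zeta)L^{-\zeta}=\int_0^\infty t^{\zeta-1}T(t)\,dt.$$
Let $0<t_0\le1$ and $k(t)=t^{\zeta-1}1_{(0,t_0]}(t)$. For every interval $I$,
$$|\widehat{k_I}(i\xi)|\le\frac2{|\zeta|}+\min\{|\xi|t_0,\ |\zeta|+4\}.\tag{13}$$
Indeed, $|\int_Ik|\le2/|\zeta|$ and $|k(t)(e^{-i\xi t}-1)|\le|\xi|$, which give the first bound. For the second, use these estimates on $t\le1/|\xi|$ and integrate by parts on $t\ge1/|\xi|$.

By Cauchy–Schwarz and (1), the remaining integral satisfies
$$\Big\|\int_{t_0}^\infty t^{\zeta-1}T(t)z\,dt\Big\|\le C(t_0)|z|_{\mathcal P}.\tag{14}$$

Take $t_0=1$ first. Then (12)–(14) give $\|L^{-\zeta}\|\le C(|\zeta|^{-1}+|\zeta|+1)/|\Gamma(\zeta)|$, which is bounded for bounded $\zeta$. For $z\in D(A)$, we have $L^{-\epsilon+is}z\to L^{is}z$ as $\epsilon\downarrow0$. Hence the operators $L^{is}$ are bounded, locally uniformly in $s$.

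Now take $\zeta=\epsilon\mp in$ with $n\ge1$. The measures $\mu_{b_0,P}$, $P\in\mathcal P$, have bounded masses. They are uniformly tight, because their Fourier transforms $\langle Pb_0,T(|t|)b_0\rangle$ are equicontinuous. By (13), we can therefore choose $t_0=t_0(n)$, independently of $\epsilon$, so that
$$N_{b_0,\mathcal P}(k)\le(2|b_0|_{\mathcal P}+1)/n.$$
Since $|\Gamma(in)|^2=\pi/(n\sinh\pi n)$, we have $e^{-\pi n/2}/|\Gamma(\pm in)|\le\sqrt n$. Letting $\epsilon\downarrow0$ in (12) and (14) gives
$$e^{-\pi n/2}\|L^{\pm in}z\|\le\frac{C_0(2|b_0|_{\mathcal P}+1)}{\sqrt n}\|z\|+C(n)|z|_{\mathcal P}.$$
A sufficiently large $n$ yields (11). ∎

The second step uses (11) to transfer von Neumann's inequality from the Lyapunov norms to the norm of $Z$.

**Lemma 6.** Under the assumptions of Lemma 5, $V$ is polynomially bounded. If $\mathcal P$ consists of one operator, then $V$ is similar to a contraction.

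*Proof:* We work with $d\times d$ matrix functions acting on $Z^d$. In general we take $d=1$. If $\mathcal P=\{P\}$, we allow every $d$, since (11) then holds on $Z^d$ with the same constants by Minkowski's inequality. All constants below are independent of $d$.

By Theorem 1(d), $h(L)$ is bounded for $h\in H^\infty(\Sigma)$. Let $\|h\|_+$ denote the supremum of $\|h(\lambda)\|$ over the right half-plane. For each $P$, the semigroup is contractive on the completion of $(Z,|\cdot|_P)$, and the inclusion of $Z$ intertwines the resolvents and hence the calculi. Von Neumann's inequality, in the matrix form given by the unitary dilation, yields
$$|h(L)z|_{\mathcal P}\le\|h\|_+|z|_{\mathcal P}.\tag{15}$$

*Step 1: splitting.* Let $h$ be rational, with poles in $(-\infty,0)$ and $h(0)=h(\infty)=0$. Fourier inversion in $\log\lambda$ gives
$$h(\lambda)=\int_{\mathbb R}\varphi(s)\lambda^{is}ds,$$
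where $e^{\omega s}\varphi(s)$ is a Schwartz function for every $|\omega|<\pi$. We call $\varphi$ the density of $h$. The values of $h$ on the ray $\arg\lambda=-\omega$ are those of the Fourier transform of $e^{\omega s}\varphi(s)$.

Put $\Phi(s)=e^{\pi s/2}\varphi(s)$. Its Fourier transform is bounded by $\|h\|_+$. By convolution, we obtain the following fact.

(∗) The product of any translate of $\Phi$ with a fixed scalar Schwartz function has Fourier transform bounded by $C\|h\|_+$.

Let $\chi$ be a smooth step with $\chi=0$ on $(-\infty,-1]$ and $\chi(s)+\chi(-s)=1$. Let $h^\pm$ have density $\varphi(s)\chi(\pm s)$. Since $e^{-\pi s}\chi(s)$ is Schwartz, (∗) bounds $h^+$ by $C\|h\|_+$ on the ray $\arg\lambda=\pi/2$. Symmetrically, $h^-$ obeys this bound on $\arg\lambda=-\pi/2$. As $h^++h^-=h$, both obey it on both rays. Thus $\|h^\pm\|_+\le C\|h\|_+$.

*Step 2: division by imaginary powers.* For $j\ge0$, let $h_j$ have density $\Phi(s+jn)e^{-\pi s/2}\chi(s)$. Then $h_0=h^+$. Also $h_j\to0$ in $H^\infty(\Sigma)$, because $e^{\pi s/4}\Phi(s)$ is integrable. The function
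$$g_j=h_j-e^{-\pi n/2}\lambda^{in}h_{j+1}\tag{16}$$
has density
$$\psi_j(s)=\Phi(s+jn)e^{-\pi s/2}\big(\chi(s)-\chi(s-n)\big).$$
This density is supported in $[-R,R]$ with $R=n+1$, and (∗) gives $\|g_j\|_+\le C\|h\|_+$.

On $\arg\lambda=\pi/2$, (∗) bounds every $h_j$ by $C\|h\|_+$. On $\arg\lambda=-\pi/2$, the coefficient of $h_{j+1}$ in (16) has modulus one. Induction on $j$ therefore gives
$$\|h_j\|_+\le C(1+j)\|h\|_+.\tag{17}$$

We bound $g_j(L)$ by the transference argument of [19]. Let $F(t)=1_{[-2R,2R]}(t)L^{-it}z$. For $|t|\le R$, we have $(\psi_j*F)(t)=L^{-it}g_j(L)z$. Plancherel's theorem and the local boundedness of $L^{it}$ give
$$\|g_j(L)\|\le C\sup_{\lambda>0}\|g_j(\lambda)\|\le C\|h\|_+.\tag{18}$$

*Step 3: summation.* Combining (11) with (15)–(18),
$$\|h_j(L)z\|\le\tfrac12\|h_{j+1}(L)z\|+C(2+j)\|h\|_+\|z\|.$$
Iteration gives $\|h^+(L)\|\le C\|h\|_+$. The same argument, with $s$ replaced by $-s$ and $L^{in}$ by $L^{-in}$, bounds $h^-(L)$. Hence $\|h(L)\|\le C\|h\|_+$.

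For a $d\times d$ polynomial $q$, apply this to
$$h(\lambda)=q\Big(\frac{1-\lambda}{1+\lambda}\Big)\frac{\lambda}{(\lambda+\epsilon)(1+\epsilon\lambda)}.$$
As $\epsilon\downarrow0$, $h(L)\to q(V)$ strongly. Thus $\|q(V)\|\le C\max_{|\zeta|\le1}\|q(\zeta)\|$. The case $d=1$ is the first assertion, and Theorem 1(a) gives the second. ∎

The converse rests on Bourgain's theorem. Its use to intertwine a polynomially bounded operator with a contraction is known; see [20]. Here a minimax argument is added to control all states reachable from $b$ at once.

**Lemma 7.** If $V$ is polynomially bounded, then for every $b$ some Lyapunov operator is coercive along $b$.

*Proof:* Identify the disc algebra with an algebra $\mathcal H$ of functions on the right half-plane, through $\zeta=(1-\lambda)/(1+\lambda)$. The map $h\mapsto h(L)$ extends to a bounded homomorphism on $\mathcal H$. It satisfies $\hat k(L)=T_k$, since polynomials times $e^{-t}$ are dense in $L^1(0,\infty)$.

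We first claim that for every $z\in Z$ there is $P\in\mathcal W$ with
$$\|z\|\le C|z|_P,\tag{19}$$
where $C$ is independent of $z$. Let $\|z\|=1$ and apply Theorem 1(c) to $h\mapsto\langle h(L)\,\cdot\,,z\rangle$. This gives a probability measure $\mathfrak m$ on $i\mathbb R\cup\{\infty\}$ for which
$$|x|'=\sup\big\{|\langle T_kx,z\rangle|:\ k\in L^1(0,\infty;\mathbb C),\ \|\hat k\|_{L^2(\mathfrak m)}\le1\big\}\le C\|x\|.$$
The seminorm $|\cdot|'$ is Hilbertian, being the norm of a functional on a subspace of $L^2(\mathfrak m)$ that depends linearly on $x$. Delaying $k$ does not change $|\hat k|$ on the imaginary axis, so $|T(t)x|'\le|x|'$. Taking $k=\Lambda e^{-\Lambda t}$ and $\Lambda\to\infty$ gives $|z|'\ge1$. Defining $P$ by $|\cdot|_P=|\cdot|'/C$ proves (19).

Now take real $k_1,\dots,k_m\in L^1$ and $\epsilon>0$. There is an invertible $F\in\mathcal H$, real on the positive axis, such that
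$$\sum_i|\hat k_i|^2\le|F|^2\le\sum_i|\hat k_i|^2+\epsilon\quad\text{on }i\mathbb R.$$
To obtain it, approximate $\frac12\log(\sum_i|\hat k_i|^2+\epsilon/2)$ on the circle by the real part of a real polynomial, and exponentiate that polynomial.

Let $z=F(L)b$, and choose $P$ by (19). Theorem 1(c), applied to $h\mapsto h(L)z$, gives the first inequality in
$$\sum_i\|T_{k_i}b\|^2=\sum_i\|(\hat k_i/F)(L)z\|^2\le C\|z\|^2\le C_1|z|_P^2\le C_1\int|F(i\xi)|^2d\mu_{b,P}.$$
The last inequality follows from (2): approximate $F$ by real polynomials in $\zeta$, multiply by $\Lambda/(\Lambda+\lambda)$, and let $\Lambda\to\infty$. The constant $C_1$ depends only on $V$.

The set $\mathcal W$ is convex and compact in the weak operator topology. On it, the functions
$$\Psi_k(P)=C_1\int|\hat k(i\xi)|^2d\mu_{b,P}-\|T_kb\|^2$$
are affine and continuous, since the integral equals $\langle Pb,z_k\rangle$ for a fixed vector $z_k$. Letting $\epsilon\downarrow0$ above shows that every convex combination of these functions has a nonnegative maximum.

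By the minimax theorem and compactness, one $P\in\mathcal W$ satisfies $\Psi_k(P)\ge0$ for all real $k$. Then $P_0+P$ is coercive along $b$. ∎

### 6.2 Stability

We can now prove the main result. A *residual* set is the complement of a meagre set, and is in particular dense.

**Theorem 4.** Let $A$ generate an exponentially stable semigroup on a real Hilbert space, and consider the loop (4)–(5).

(i) Some Lyapunov operator is safe for every $b\in Z$ if and only if $A$ has a coercive Lyapunov operator. If it has none, then for each Lyapunov operator $P$ there is a residual set of actuators, each of which admits a smooth $f$ that defeats $P$.

(ii) Every $b\in Z$ has a safe Lyapunov operator if and only if $V$ is polynomially bounded. If it is not, then each $b$ in a residual set admits one smooth $f$ that defeats every Lyapunov operator.

*Proof:* (i) A coercive Lyapunov operator is safe for every $b$ by Theorem 2.

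Conversely, suppose that some $P$ is coercive along a non-meagre set of actuators. By Lemma 6, $V$ is a contraction for an equivalent Hilbert norm $\|\cdot\|'$. Thus $\|z+Az\|'\le\|z-Az\|'$, that is, $\operatorname{Re}\langle Az,z\rangle'\le0$ on $D(A)$. The real part of this inner product defines a coercive weak Lyapunov operator on $Z$, and adding $P_0$ gives a coercive Lyapunov operator.

So if none exists, each $P$ is coercive along only a meagre set. Theorem 3 applies to all other actuators.

(ii) Sufficiency follows from Lemma 7 and Theorem 2. If $V$ is not polynomially bounded, Lemma 6 shows that $P_0+\mathcal W$ is coercive along only a meagre set. The last assertion of Theorem 3 applies to all other actuators. ∎

**Proposition 1.** There is an exponentially stable semigroup with no coercive Lyapunov operator for which every actuator has a safe Lyapunov operator.

*Proof:* Let $Y$ be the operator of Theorem 1(b), regarded as acting on the underlying real space. Its complexification $Y\oplus\bar Y$ is still polynomially bounded, with some constant $K$, and is not similar to a contraction. Take $0<\varrho_j\uparrow1$ with $\varrho_j<1$, and put
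$$B_j=(\varrho_jY-I)(\varrho_jY+I)^{-1},\qquad A=\bigoplus_{j,m\ge1}(mB_j-I).$$
Each block is a rational function of $Y$ that maps the closed disc into $\{\operatorname{Re}\lambda\le-1\}$. Hence $\|T(t)\|\le Ke^{-t}$, and $V$ is polynomially bounded. Theorem 4(ii) applies.

Suppose that $A$ had a coercive Lyapunov operator. Its compressions to the blocks would satisfy $cI\le P_{j,m}\le CI$ and $\langle B_jz,P_{j,m}z\rangle\le C\|z\|^2/m$. A weak cluster point $P_j$ as $m\to\infty$ would satisfy $|\varrho_jYz|_{P_j}\le|z|_{P_j}$, since $\varrho_jY$ is the Cayley transform of $B_j$. A weak cluster point as $j\to\infty$ would make $Y$ a contraction in an equivalent Hilbert norm, which is impossible. ∎

For analytic semigroups this intermediate case does not occur.

**Theorem 5.** Suppose that $T$ is also analytic. If $A$ has a coercive Lyapunov operator, then every Lyapunov operator is safe for every $b$. If it has none, then each $b$ in a residual set admits one smooth $f$ that defeats every Lyapunov operator.

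*Proof:* The first assertion follows from Theorem 1(e), Lemma 3 and Theorem 2. In the second case, $L$ does not have bounded imaginary powers, by Theorem 1(e). Lemma 5 shows that $P_0+\mathcal W$ is coercive along only a meagre set, and Theorem 3 applies. ∎

Both cases occur on every infinite dimensional Hilbert space [5].

### 6.3 Impact of the growth of the nonlinearity

**Theorem 6.** Let $f$ satisfy Assumption 1 and $|f(w)|\le C(1+\|w\|)^p$. The loop is globally stable for all $b$, $P$ and $\gamma$ in each of the following cases:

(i) $p\le3$;

(ii) $p\le1/(1-\sigma)$, where $0<\sigma<1$ and $\|AT(t)\|\le Ct^{-1/\sigma}$ for $0<t\le1$.

*Proof:* By Lemma 2, it suffices to bound $e$, and we have $|v|\le C(1+\|e\|)^p$.

(i) Gronwall's inequality gives, for $s\le t$,
$$1+\|e(t)\|\le(1+M\|e(s)\|)\exp\Big(C\int_s^t(1+\|e\|)^2\Big).$$
For $t\le1$, take $s=0$. For $t>1$, Lemma 2 provides $s\in[t-1,t]$ with $\|e(s)\|\le\Delta$. In both cases the integral is at most $2+2\Delta^2$.

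(ii) We may assume $p=1/(1-\sigma)$ and $b\ne0$. Let $E=1+\sup\|e\|$ over a compact interval $[0,t']$ of existence. For $t\le t'$, write $x_v(t)=T_kb$ with $k(s)=v(t-s)1_{[0,t]}(s)$.

Split this integral at $s=h$ and $s=1$. Estimate the first part directly, the second by parts using Lemma 1(iii), and the third by Lemma 1(iv). Since $N_{b,P}(k)\le2\Delta$, we obtain
$$E\le C+C_1hE^p+C\int_h^1\|AT(s)b\|\,ds,\qquad0<h\le1,$$
with constants independent of $t'$ and with $C_1\geq1$.

By density of $D(A)$, $s^{1/\sigma}\|AT(s)b\|\to0$ as $s\downarrow0$. The last integral is therefore $o(h^{1-1/\sigma})$. The choice $h=E^{1-p}/(2C_1)$ gives $E\le C+E/2+o(E)$ as $E\to\infty$. Hence $E$ is bounded independently of $t'$. ∎

Both exponents are optimal. Let $\Omega=-\partial_x^2$ on $(0,\pi)$ with Dirichlet conditions, and let $0<\sigma<1$. Consider the hinged beam with fractional damping
$$\phi_{tt}+\Omega^\sigma\phi_t+\Omega^2\phi=g(x)\big(u+\alpha f(w)\big),\qquad w=(\Omega\phi,\phi_t)\in L^2\times L^2,\tag{20}$$
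so that $b=(0,g)$. Here $A+A^*$ is only semidefinite, and the selection rule of [1] gives $P=P_0$.

**Theorem 7.** Let $p_\sigma=\max\{3,1/(1-\sigma)\}$. The loop (5), (20) is globally stable for every $g\in L^2$ and every $f$ in Assumption 1 with $|f(w)|\le C(1+\|w\|)^{p_\sigma}$. There is $g\in L^2$ such that, for every $p>p_\sigma$, some smooth $f$ with $|f(w)|\le C(1+\|w\|)^p$ defeats $P_0$.

*Proof:* The mode $\sin jx$ has frequency $\omega=j^2$ and eigenvalues $\lambda,\bar\lambda$, where
$$\lambda=-\omega^\sigma/2+i\xi,\qquad|\lambda|=\omega,\qquad\tfrac{\sqrt3}2\omega\le\xi\le\omega.$$
The coordinate $X=\dot\phi_j-\bar\lambda\phi_j$ satisfies $\dot X=\lambda X+g_jv$ under an input $v$. Moreover, $|X|^2$ lies between $1/2$ and $3/2$ times $\dot\phi_j^2+\omega^2\phi_j^2$. Thus $T$ is exponentially stable and $\|AT(t)\|\le Ct^{-1/\sigma}$. Theorem 6 gives the first assertion.

Let $g$ have coefficient $1/n$ in the mode of frequency $\omega_n=4^n$, $n\ge1$, and zero in all other modes. Denote the corresponding quantities by $\lambda_n$, $\xi_n$ and $X_n$. Given $p>p_\sigma$, choose $\vartheta$ and $p'$ with
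$$0<\vartheta<\min\{\sigma/2,\,1-\sigma\},\qquad1+\sigma/\vartheta<p'<p.$$
Fix a nonzero, nonnegative $\chi\in C_c^\infty(0,1)$, and define pulses of length $\eta_n=\omega_n^{-\sigma}$ by
$$v_n(t)=\omega_n^{\sigma+\vartheta}\chi(t/\eta_n)\cos\xi_nt.$$

Consider the response to $(v_n)_I$, for any interval $I$. For $m\ne n$, we have $|\lambda_m\pm i\xi_n|\ge\omega_n/2$. Integration by parts for these modes, and a direct estimate for mode $n$, give
$$|X_m(t)|\le\frac Cm\,\omega_n^{\sigma+\vartheta-1}e^{-t/2}\quad(m\ne n),\qquad|X_n(t)|\le C\omega_n^\vartheta e^{-\omega_n^\sigma t/2}.\tag{21}$$
Since (1) is an equality for $P_0$,
$$N_{b,P_0}(v_n)=\sup_I\|x_{(v_n)_I}\|_{L^2(0,\infty;Z)}\le C\big(\omega_n^{\vartheta-\sigma/2}+\omega_n^{\sigma+\vartheta-1}\big).\tag{22}$$
The right side is summable in $n$.

At the end of the full pulse, the resonant half of the cosine contributes a term of modulus $c\,\omega_n^\vartheta/n$ to $X_n$. The other half contributes $O(\omega_n^{\sigma+\vartheta-1})$, again by integration by parts.

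Concatenate the pulses to form $a$, with pulse $n$ ending at $t_n$ and $t_*=\lim t_n$. Since $t_*-t_n\le C\eta_n$, the resonant term decays by at most a fixed factor before $t_*$. By (21), all other pulses together contribute a bounded amount to $X_n$. Hence
$$\|x_a(t)\|\ge c\,\omega_n^\vartheta/n-C,\qquad t_n\le t<t_*.$$
Together with (22), this shows that $a$ is an escape input for $(b,P_0)$.

On $[t_n,t_{n+1}]$, we have $|a|\le C\omega_n^{\sigma+\vartheta}\le C(1+\|x_a\|)^{p'}$. Lemma 4 with $\nu=p-p'$ completes the proof. ∎

**Remark 2.** For $\sigma\le2/3$, the critical exponent is exactly three. The beam also has the coercive Lyapunov operator $I+P_0$, which is safe for every actuator. Thus the first assertion of Theorem 5 fails without analyticity, and the choice of Lyapunov operator can decide between global stability and finite escape.

## 7 Conclusion

We determined the role of coercivity in the standard MRAC law for Hilbert space systems with one bounded input and matched uncertainty. A Lyapunov operator chosen from the reference model alone can be safe for all actuators exactly when a coercive one exists. If it may be adapted to the actuator, the exact condition is polynomial boundedness of the Cayley transform. The gap between the two design problems is thus the gap in Halmos's similarity problem, which Pisier showed to be nonempty.

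For a given actuator and Lyapunov operator, either the finite dimensional transient bound holds for every admissible nonlinearity, or some smooth nonlinearity causes finite escape at every gain. Escape requires more than cubic growth, and no larger exponent is valid in general.

## References

[1] A. A. Paranjape, V. Natarajan and S. Ghosh. Transient and asymptotic properties of robust adaptive controllers in the presence of non-coercive Lyapunov functions. arXiv:2104.11161, 2021.

[2] R. Datko. Extending a theorem of A. M. Liapunov to Hilbert space. *J. Math. Anal. Appl.* 32, 1970.

[3] A. Pazy. On the applicability of Lyapunov's theorem in Hilbert space. *SIAM J. Math. Anal.* 3, 1972.

[4] P. R. Chernoff. Two counterexamples in semigroup theory on Hilbert space. *Proc. Amer. Math. Soc.* 56, 1976.

[5] A. Mironchenko and F. L. Schwenninger. Quadratic ISS Lyapunov functions for linear analytic systems. arXiv:2303.15093.

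[6] J. T. Wen and M. J. Balas. Robust adaptive control in Hilbert space. *J. Math. Anal. Appl.* 143, 1989.

[7] V. Natarajan and J. Bentsman. Adaptive projection-based observers and $\mathcal L_1$ adaptive controllers for infinite-dimensional systems with full-state measurement. *IEEE Trans. Automat. Control* 59, 2014.

[8] R. F. Curtain, M. A. Demetriou and K. Ito. Adaptive compensators for perturbed positive real infinite-dimensional systems. *Int. J. Appl. Math. Comput. Sci.* 13, 2003.

[9] A. Mironchenko and F. Wirth. Non-coercive Lyapunov functions for infinite-dimensional systems. *J. Differential Equations* 266, 2019.

[10] B. Jacob, A. Mironchenko, J. R. Partington and F. Wirth. Noncoercive Lyapunov functions for input-to-state stability of infinite-dimensional systems. *SIAM J. Control Optim.* 58, 2020.

[11] B. Jacob, F. L. Schwenninger and H. Zwart. On continuity of solutions for parabolic control systems and input-to-state stability. *J. Differential Equations* 266, 2019.

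[12] V. I. Paulsen. Every completely polynomially bounded operator is similar to a contraction. *J. Funct. Anal.* 55, 1984.

[13] G. Pisier. A polynomially bounded operator on Hilbert space which is not similar to a contraction. *J. Amer. Math. Soc.* 10, 1997.

[14] J. Bourgain. New Banach space properties of the disc algebra and $H^\infty$. *Acta Math.* 152, 1984.

[15] A. McIntosh. Operators which have an $H_\infty$ functional calculus. *Proc. Centre Math. Anal. Austral. Nat. Univ.* 14, 1986.

[16] M. Haase. *The Functional Calculus for Sectorial Operators.* Birkhäuser, 2006.

[17] C. Le Merdy. The similarity problem for bounded analytic semigroups on Hilbert space. *Semigroup Forum* 56, 1998.

[18] A. Pazy. *Semigroups of Linear Operators and Applications to Partial Differential Equations.* Springer, 1983.

[19] R. R. Coifman and G. Weiss. *Transference Methods in Analysis.* Amer. Math. Soc., 1977.

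[20] H. Bercovici and B. Prunaru. Quasiaffine transforms of polynomially bounded operators. *Arch. Math.* 71, 1998.
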